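# Limits and undecidable termination of the adaptive LP-Newton method for SOCPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive LP-Newton method of Okuno and Tanaka solves the second-order cone programming problem (SOCP) by alternating a projection onto a polyhedral cone with the addition of one cut per second-order cone. It is known to converge when the optimal set is nonempty and compact. We ask what it converges to in general, and when it stops. On every feasible SOCP on which it can be started, its objective values tend to the dual optimal value of a problem obtained by deleting some of the cones. Unless the method meets one of finitely many critical cuts, the remaining cones form a canonical core of the SOCP. In general, however, no algorithm can tell which limit occurs: convergence to the optimal value is undecidable for rational SOCPs of fixed size. Finite termination is undecidable even under Slater's condition and uniqueness of the optimum. The results hold for every choice among the solutions of the subproblems, and also for Kelley's cutting-plane method.

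## 1 Introduction

We study the second-order cone programming problem (SOCP)

$$
\text{maximize } c^\top x\quad\text{subject to } Ax=b,\quad x\in\mathcal K=\mathcal K^{n_1}\times\dots\times\mathcal K^{n_p},\tag{1}
$$

where $A\in\mathbb R^{m\times n}$ and $\mathcal K^l=\{(z_1;\bar z)\in\mathbb R\times\mathbb R^{l-1}:z_1\ge\|\bar z\|\}$. Its optimal value is denoted by $\theta^*$. The condition $x^i\in\mathcal K^{n_i}$ on the $i$-th block is equivalent to the infinitely many inequalities

$$
(1;v)^\top x^i\ge0\qquad(v\in V_i:=\{v\in\mathbb R^{n_i-1}:\|v\|\le1\}).
$$

We call such an inequality, or its index $v$, a *cut*.

The LP-Newton method was introduced by Fujishige et al. [7] for the linear programming problem (LP) with box constraints, and carried over to the standard form by Kitahara et al. [10]. It terminates finitely, and Li et al. [12] give a polynomial bound on the number of Newton steps of a variant for rational data. Silvestri and Reinelt [17] studied a conic version with exact projections.

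Okuno and Tanaka [15] proposed the *adaptive LP-Newton (ALPN) method*. It takes one LP-Newton step for a relaxation with finitely many cuts and then adds a most violated cut to every block. They proved convergence when the optimal set of (1) is nonempty and compact. Boundedness is also the usual hypothesis in analyses of Kelley's cutting-plane method [9] and its conic versions; see, e.g., [1, 4].

The purpose of this paper is to determine what the ALPN method computes without compactness, and what remains of the finite termination of its LP ancestor. We obtain the following answers.

- The limit of the objective values is the dual optimal value of (1) with some of its cones deleted (Theorem 1). Only finitely many limits are therefore possible, whatever the initial cuts are.
- Each cone outside a canonical *core* has at most one *critical cut*. A run that avoids these cuts solves the problem in which only the core is kept (Theorem 2). This gives an exact criterion for convergence that is stable under small errors in the cuts (Corollary 1).
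- The method can simulate a universal computer on SOCPs of fixed size (Theorem 3). Finite termination is undecidable even under all the assumptions of [15]. If the optimal set may be a ray, convergence to $\theta^*$ is undecidable too.

It is well known that finite relaxations of a linear semi-infinite program can miss its optimal value [8]. Lubin et al. [13] give an SOCP of finite value all of whose polyhedral relaxations are unbounded. Such results concern the existence of good relaxations. In our examples an exact relaxation exists, and the issue is whether the method finds it. The closest analogue of Theorem 1 that we know is due to Tsuchiya et al. [18]: on singular semidefinite programs, the modified objective values of certain infeasible interior-point methods converge to a number between the primal and dual optimal values.

Concerning the computational power of optimization methods, Disser and Skutella [5] and Fearnley and Savani [6] showed that predicting the simplex method is NP-hard and PSPACE-complete, respectively. Boche et al. [2] showed that block Gauss–Seidel methods need not converge effectively on computable objective functions. In our setting the input is a finite list of rationals and the optimization problem itself is trivial. The idea of simulating machines by piecewise linear maps is taken from [11, 16]. We show that the error terms of the ALPN method can carry such a simulation.

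Section 2 recalls the algorithm. Section 3 identifies its limits, Section 4 proves the undecidability results, and Section 5 concludes.

## 2 Primal and dual iterates

Let $I:=\{i:n_i\ge3\}$. The other blocks are polyhedral, and we represent them exactly, as in the experiments of [15]. For finite sets $E_i\subseteq V_i$ $(i\in I)$, put

$$
\mathcal K_E:=\{x:(1;v)^\top x^i\ge0\ (v\in E_i,\ i\in I),\ \ x^i\in\mathcal K^{n_i}\ (i\notin I)\},
$$

$$
\theta(E):=\sup\{c^\top x:Ax=b,\ x\in\mathcal K_E\},\qquad \eta(y):=A^\top y-c .
$$

The dual cone $\mathcal K_E^*\subseteq\mathcal K$ is a product. Its factor for $i\in I$ is generated by the vectors $(1;v)$ with $v\in E_i$. The only standing hypothesis is that the problem is feasible and the method can be started.

**Assumption 1.** SOCP (1) is feasible, and the initial data satisfy $\theta(E^{(0)})\le\gamma^{(0)}<\infty$.

**Algorithm 1** (ALPN method [15]). For $k=0,1,2,\dots$:

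1. Choose any minimizer $x^{(k)}$ of $(c^\top x-\gamma^{(k)})^2+\|Ax-b\|^2$ over $\mathcal K_{E^{(k)}}$.
2. If $x^{(k)}$ is feasible for (1), stop.
3. Put $\mu^{(k)}:=\gamma^{(k)}-c^\top x^{(k)}$ and $\gamma^{(k+1)}:=c^\top x^{(k)}-\|Ax^{(k)}-b\|^2/\mu^{(k)}$. If $\mu^{(k)}=0$, put $\gamma^{(k+1)}:=\gamma^{(k)}$ instead.
4. For each $i\in I$, obtain $E_i^{(k+1)}$ by adding to $E_i^{(k)}$ a minimizer $v^{i,(k)}$ of $v^\top\bar x^{i,(k)}$ over $V_i$.

A *run* is any sequence generated in this way. When $\mu^{(k)}>0$, the vector $y^{(k)}$ in the next lemma is the dual iterate of [15, Section 4].

**Lemma 1.** *For every $k$ we have $\mu^{(k)}\ge0$, and there is $y^{(k)}$ such that $(x,y)=(x^{(k)},y^{(k)})$ solves*

$$
x\in\mathcal K_{E^{(k)}},\qquad\eta(y)\in\mathcal K_{E^{(k)}}^*,\qquad\eta(y)^\top x=0,\qquad Ax=b+\mu^{(k)}y.\tag{2}
$$

*Moreover,*

$$
\theta^*\le\theta(E^{(k)})\le b^\top y^{(k)}=c^\top x^{(k)}-\mu^{(k)}\|y^{(k)}\|^2,\tag{3}
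$$

$$
\theta(E^{(k+1)})\le\gamma^{(k+1)}\le b^\top y^{(k)}.\tag{4}
$$

*Proof.* Drop the index $k$, assume inductively that $\gamma\ge\theta(E)$, and put $\rho:=Ax-b$. By optimality in step 1, $A^\top\rho-\mu c$ lies in $\mathcal K_E^*$ and is orthogonal to $x$. Its inner product with $\hat x-x$, where $\hat x$ attains $\theta(E)$, is thus nonnegative. This reads

$$
\mu(\gamma-\theta(E))\ge\mu^2+\|\rho\|^2 .
$$

Hence either $\mu>0$, or $\mu=0$ and $\rho=0$. In the first case take $y:=\rho/\mu$. In the second, $x$ is optimal for the LP defining $\theta(E)$, and we take an optimum $y$ of its dual. This proves (2). Relation (3) follows from (2) and weak duality. In both cases step 3 gives $\gamma^{(k+1)}=b^\top y$, which proves (4) and continues the induction. ∎

**Remark 1.** Kelley's method, with one cut per block, is obtained by taking $\gamma^{(k)}:=\theta(E^{(k)})$ for every $k$. It satisfies Lemma 1 with $\mu^{(k)}=0$. We use steps 1 and 3 only through Lemma 1, so all results below apply to it as well.

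The next lemma lets us identify an iterate by guessing a solution of (2).

**Lemma 2.** *If $(x,y)$ is any solution of (2), then $Ax^{(k)}=Ax$, $\eta(y)^\top x^{(k)}=0$ and $b^\top y^{(k)}=b^\top y$.*

*Proof.* We have

$$
0\le\eta(y)^\top x^{(k)}+\eta(y^{(k)})^\top x=-(y-y^{(k)})^\top A(x-x^{(k)})=-\mu^{(k)}\|y-y^{(k)}\|^2 .
$$

Thus both nonnegative terms vanish and $\mu^{(k)}y=\mu^{(k)}y^{(k)}$. Finally,

$$
0=(\eta(y^{(k)})-\eta(y))^\top x=(y^{(k)}-y)^\top(b+\mu^{(k)}y)=b^\top(y^{(k)}-y).\qquad∎
$$

## 3 Convergence analysis

In this section we ignore the stopping test. If it is met at iteration $k$, then $\gamma^{(j)}=\theta^*$ for all $j>k$ by (3) and (4), so nothing is lost. We also allow *inexact runs*, in which step 4 only provides $v^{i,(k)}\in V_i$ with

$$
(v^{i,(k)})^\top\bar x^{i,(k)}\le-(1-\tau_k)\|\bar x^{i,(k)}\|,\qquad\tau_k\to0.\tag{5}
$$

For $J\subseteq I$, let $\mathrm P_J$ be problem (1) with the constraints $x^i\in\mathcal K^{n_i}$, $i\in I\setminus J$, deleted. Denote its optimal value by $\theta^{\rm P}_J$. Its dual has feasible set and optimal value

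$$
Y_J:=\{y:\eta(y)\in\mathcal K,\ \eta^i(y)=0\ (i\in I\setminus J)\},\qquad\theta^{\rm D}_J:=\inf_{y\in Y_J}b^\top y .
$$

We use repeatedly that a convex subset of the boundary of a second-order cone is contained in an extreme ray.

**Definition 1.** Put $J_0:=I$ and

$$
J_{l+1}:=\{i\in J_l:\eta^i(y)\in\operatorname{int}\mathcal K^{n_i}\text{ for some }y\in Y_{J_l}\}.
$$

The set $R$ at which this decreasing sequence stabilizes is the *core*. For $i\in J_l\setminus J_{l+1}$, the convex set $\eta^i(Y_{J_l})$ lies in the boundary of $\mathcal K^{n_i}$. If it has a nonzero element, it lies in the ray generated by $(1;v)$ for a unique unit vector $v$. This $v$ is the *critical cut* of block $i$.

The core and the critical cuts depend only on $\mathcal K$, $A$ and $c$. The construction resembles facial reduction [3], except that a block confined to a ray is set to zero. If $R\ne\emptyset$, then $Y_R\neq\emptyset$. Whenever $Y_R\ne\emptyset$, averaging gives a point

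$$
y^\circ\in Y_R\quad\text{with}\quad\eta^i(y^\circ)\in\operatorname{int}\mathcal K^{n_i}\ \ (i\in R).
$$

We begin with three lemmas. The first two adapt arguments from [15, Section 3].

**Lemma 3.** *The sequences $\gamma^{(k)}$, $c^\top x^{(k)}$, $b^\top y^{(k)}$ and $\theta(E^{(k)})$ have a common limit $\gamma^\infty\ge\theta^*$, and $Ax^{(k)}\to b$. For every $y\in\mathbb R^m$,*

$$
\eta(y)^\top x^{(k)}\to b^\top y-\gamma^\infty.\tag{6}
$$

*Proof.* Lemma 1 gives $\theta^*\le\gamma^{(k+1)}\le b^\top y^{(k)}\le c^\top x^{(k)}\le\gamma^{(k)}$, so the first three sequences have a common limit. Also

$$
\|Ax^{(k)}-b\|\le\mu^{(k)}(1+\|y^{(k)}\|^2)=\gamma^{(k)}-b^\top y^{(k)}\to0,
$$

which yields (6). If $y$ is a dual optimum of the LP defining $\theta(E^{(j)})$, the left side of (6) is nonnegative for $k\ge j$. Hence $\gamma^\infty\le\theta(E^{(j)})\le\gamma^{(j)}$. ∎

**Lemma 4.** *Let $i\in I$ and $s_k\ge0$. Every accumulation point $z$ of $s_kx^{i,(k)}$ belongs to $\mathcal K^{n_i}$.*

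*Proof.* Pass to a subsequence along which $s_kx^{i,(k)}\to z$ and $v^{i,(k)}\to v$. For $j<k$ we have $(1;v^{i,(j)})^\top s_kx^{i,(k)}\ge0$. Letting first $k$ and then $j$ tend to infinity gives $z_1+v^\top\bar z\ge0$. By (5), $v^\top\bar z\le-\|\bar z\|$. ∎

**Lemma 5.** *Let $i\in I$ and $a\in\mathcal K^{n_i}$. Then $\liminf_k a^\top x^{i,(k)}\ge0$ under either of the following conditions:*

*(a) $a\in\operatorname{int}\mathcal K^{n_i}$;*

*(b) $\eta^i(y^{(j)})\ne0$ for some $j$.*

*Proof.* Suppose that $a^\top x^{i,(k)}$ stays below a negative constant along a subsequence. By Lemma 4, this subsequence of $x^{i,(k)}$ has no accumulation point, so its norms tend to infinity. By the same lemma, we may assume that $x^{i,(k)}/\|x^{i,(k)}\|$ tends to a unit vector $d\in\mathcal K^{n_i}$. Then $a^\top d=0$, which is impossible in case (a).

In case (b), put $\hat a:=\eta^i(y^{(j)})$. For $k\ge j$, every block contributes a nonnegative term to $\eta(y^{(j)})^\top x^{(k)}$, and the sum is bounded by (6). Hence $\hat a^\top x^{i,(k)}$ is nonnegative and bounded, so $\hat a^\top d=0$. The set $\mathcal K^{n_i}\cap d^\perp$ lies in a ray, and therefore $a$ is a nonnegative multiple of $\hat a$. This gives $a^\top x^{i,(k)}\ge0$ for $k\ge j$, a contradiction. ∎

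Thus, once a cone has carried a nonzero multiplier, each of its cuts is satisfied in the limit, even if the iterates are unbounded.

**Theorem 1.** *For an exact or inexact run, let*

$$
J:=R\cup\{i\in I:\eta^i(y^{(k)})\ne0\text{ for some }k\}.
$$

*Then $\gamma^\infty=\theta^{\rm D}_J$, and $\{y^{(k)}\}$ is a minimizing sequence for the dual of $\mathrm P_J$. In particular, $\theta_I^{\rm D}\le\gamma^\infty\le\theta^{\rm D}_R$, and at most $2^{|I\setminus R|}$ limits are possible.*

*Proof.* Every $y^{(k)}$ lies in $Y_J$, so $\gamma^\infty\ge\theta^{\rm D}_J$ by Lemma 3.

Conversely, let $y\in Y_J$, and suppose first that $\eta^i(y)$ is interior for all $i\in R$. Consider the terms $\eta^i(y)^\top x^{i,(k)}$. They are nonnegative for $i\notin I$ and zero for $i\in I\setminus J$. For $i\in J$, their lower limits are nonnegative by Lemma 5. Hence (6) gives $b^\top y\ge\gamma^\infty$.

If $R=\emptyset$, this covers every $y\in Y_J$. Otherwise apply it to $(1-t)y+ty^\circ$ and let $t\downarrow0$. ∎

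**Theorem 2.** *Suppose that no set $E_i^{(k)}$ of an exact or inexact run contains the critical cut of its block. Then $\gamma^\infty=\theta^{\rm D}_R=\theta^{\rm P}_R$. The sequence $(x^{i,(k)})_{i\in R}$ is bounded, and each of its accumulation points extends to an optimum of $\mathrm P_R$.*

*Proof.* We have $y^{(k)}\in Y_{J_0}$. Suppose that $y^{(k)}\in Y_{J_l}$ and $i\in J_l\setminus J_{l+1}$. The vector $\eta^i(y^{(k)})$ lies in an extreme ray and is a nonnegative combination of the vectors $(1;v)$, $v\in E_i^{(k)}$. If it were nonzero, one of these $v$ would be the critical cut. Thus $y^{(k)}\in Y_{J_{l+1}}$, and by induction $y^{(k)}\in Y_R$. Theorem 1 gives $\gamma^\infty=\theta^{\rm D}_R$.

The sum $\eta(y^\circ)^\top x^{(k)}$ is bounded by (6), and its block terms are bounded below by Lemma 5. Hence each term is bounded. If a block $i\in R$ were unbounded, Lemma 4 would give a unit vector in $\mathcal K^{n_i}$ orthogonal to the interior point $\eta^i(y^\circ)$, which is impossible.

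Let $(\hat x^i)_{i\in R}$ be an accumulation point. Then $\hat x^i\in\mathcal K^{n_i}$ by Lemma 4. The cone

$$
\{((x^i)_{i\in R},\,Ax,\,c^\top x):x^i\in\mathcal K^{n_i}\ (i\notin I)\}
$$

is polyhedral and hence closed. By Lemma 3 it contains $((\hat x^i)_{i\in R},b,\gamma^\infty)$. We obtain a feasible point of $\mathrm P_R$ with value $\theta^{\rm D}_R$, which is optimal by weak duality. ∎

**Corollary 1.**

*(a) If $\theta^{\rm P}_R=\theta^*$, every exact or inexact run has $\gamma^\infty=\theta^*$.*

*(b) If $\theta^*<\theta^{\rm P}_R<\infty$, then for every sequence $\tau_k\to0$ in $(0,1)$, some run satisfying (5) has the wrong limit $\theta^{\rm P}_R$.*

*(c) If $\theta^{\rm P}_R=\infty$, the method cannot be started without a critical cut.*

*Proof.* If $Y_R=\emptyset$, then $R=\emptyset$ and $\mathrm P_R$ is a feasible LP with an infeasible dual, so $\theta^{\rm P}_R=\infty$. A start without critical cuts would give $y^{(0)}\in Y_R$, as in the preceding proof, which is impossible.

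Let $Y_R\ne\emptyset$. Start with the cut $\bar\eta^i(y^\circ)/\eta_1^i(y^\circ)$ for $i\in R$ and the cut $v=0$ for $i\in I\setminus R$. Then $\eta(y^\circ)\in\mathcal K^*_{E^{(0)}}$, so $\theta(E^{(0)})<\infty$. At iteration $k$, multiply each exact cut by $1-\tau_k$. All cuts have norm less than one, so Theorem 2 gives the finite limit $\theta^{\rm P}_R=\theta^{\rm D}_R$. This proves (b) and (c), and (a) follows from Theorem 1. ∎

**Remark 2.** If the optimal set is nonempty and compact, the dual is strictly feasible. Then $R=I$ and case (a) applies. For rational data, the condition $\theta^{\rm P}_R=\theta^*$ is a first-order statement over the reals and is therefore decidable.

**Example 1.** Consider

$$
\text{maximize } x_2-x_1\quad\text{subject to } x_2-x_1\le1,\quad x_3-x_2+x_1=0,\quad x\in\mathcal K^3 .
$$

The point $(2,1,-1)$ is strictly feasible, and the dual feasible set is $[0,1]\times\{0\}$. Both optimal values are $0$ and are attained. The core is empty, the critical cut is $(-1,0)$, and $\theta^{\rm P}_R=1$. While the critical cut is absent, $y^{(k)}=(1,0)$, and (2) gives $x_3^{(k)}=1+\mu^{(k)}>0$. An exact run therefore never generates that cut. Its limit is $0$ if the cut is present initially, and $1$ otherwise.

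The same argument applies to independent copies of this problem with objective weights $1,2,4,\dots$. Different initial cuts then produce $2^{|I|}$ different limits, so the count in Theorem 1 is sharp.

## 4 Undecidability

From now on the cuts are exact and the stopping test is in force.

### 4.1 Description of the instances

A *two-counter machine* has a finite set $S$ of states, among them an initial and a halting state, and counters $\nu=(\nu_1,\nu_2)\in\mathbb Z_{\ge0}^2$. Each non-halting state $s$ has a tested counter $j(s)$, an increment $\Delta(s)\in\{-1,0,1\}^2$, and two transitions $(s,0)$ and $(s,+)$, each leading to a state. In configuration $(s,\nu)$, transition $(s,0)$ *fires* if $\nu_{j(s)}=0$, and $(s,+)$ fires otherwise. The counters then become $\nu+\Delta(s)$. In the halting state nothing fires, and we put $\Delta=0$.

By Minsky's theorem [14, Chapter 14], there is such a machine for which the set of initial counter values leading to the halting state is undecidable. Our format is obtained by splitting each test-and-decrement instruction into two states, so the counters never become negative. We fix this machine and consider only configurations reachable from the initial state. **All constants in $O(\cdot)$, and the meaning of "small", depend only on this machine.**

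A vector $z=(u,z_1,z_2,(q_s)_{s\in S})$ with $u,z_1,z_2>0$ is a *code* of $(s,\nu)$ at *scale* $u$ if

$$
\begin{gathered}
u/2\le q_s\le4u,\qquad q_{s'}=0\ \ (s'\ne s),\\
2^{\nu_j}\le u^{-1/6},\qquad|\log_2(z_j/u)+\nu_j|\le\tfrac1{10}-u^{1/7}\qquad(j=1,2).
\end{gathered}\tag{7}
$$

With $q:=\sum_sq_s$, define the quadratic forms

$$
\begin{gathered}
U:=uq,\qquad Z_j:=z_j\sum_s2^{-\Delta_j(s)}q_s,\\
G_{(s,0)}:=q_s(4z_{j(s)}-2u)-uq,\qquad G_{(s,+)}:=q_s(4u-4z_{j(s)})-uq .
\end{gathered}
$$

**Lemma 6.** *Let $z$ be a code of $(s,\nu)$ at a small scale $u$.*

*(a) If transition $e$ fires, then $0.7uq\le G_e\le3uq$. Otherwise $G_e\le-0.7uq$.*

*(b) Suppose that $e$ fires and leads to $s'$. Let*

$$
u'=U+O(u^{7/3}),\qquad z_j'=Z_j+O(u^{7/3}),\qquad q'_{s'}=G_e+O(u^{7/3}),
$$

*and let the other coordinates of $z'$ vanish. Then $z'$ is a code of the next configuration, and $0.4u^2\le u'\le5u^2$.*

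*Proof.* (a) Transitions out of other states have $G_e=-uq$. With $\rho:=z_{j(s)}/u$, we have $G_{(s,0)}=(4\rho-3)uq=-G_{(s,+)}$. By (7), $\rho\in[0.93,1.08]$ if $\nu_{j(s)}=0$, and $\rho\in(0,0.54]$ otherwise.

(b) Since $u^2/2\le U\le4u^2$, the bounds on $u'$ hold, and (a) gives $q'_{s'}/u'\in[1/2,4]$. By (7), $Z_j\ge u^{13/6}/8$. Hence

$$
\log_2(z_j'/u')=\log_2(z_j/u)-\Delta_j(s)+O(u^{1/6}).
$$

For small $u$, the last term is at most $u^{1/7}-(u')^{1/7}$ in absolute value. Finally, $u'\le u/64$ gives $2^{\nu_j+1}\le(u')^{-1/6}$. ∎

Let $\ell_1,\dots,\ell_N$ be the linear forms obtained by adding to $u$ any two coordinates of $z$, not necessarily distinct. On a code,

$$
u\le\ell_i(z)\le9u.
$$

Adding $u/2$ to every coordinate is an invertible linear change of variables, after which the $\ell_i$ are the sums of two coordinates. Their squares therefore span the quadratic forms over $\mathbb Q$.

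Put $\psi(z):=(\ell_i(z)^2/2)_{i=1}^N$ and choose a rational matrix $B$ with $B\psi(z)=(G_e(z))_e$. For $r\in\mathbb R^N$ and a vector $g$ indexed by the transitions, define a rational linear map $F(r,g)$ into the space of the vectors $z$ as follows. Its first three coordinates are linear forms in $r$ that equal $U,Z_1,Z_2$ at $r=\psi(z)$. Its coordinate $q_s$ is the sum of $g_e$ over the transitions leading to $s$. Define matrices $C,D$ by

$$
Cr+Dg=(\ell_i(F(r,g)))_{i=1}^N,
$$

and fix an integer $M\ge\max\{5000,\ 1+\max_{e,i}|B_{ei}|\}$.

Our SOCP has blocks $x^0,x^1,\dots,x^N,x^\star\in\mathcal K^3$ and variables $g\ge0$, $\sigma\ge0$. In each three-dimensional block we use the coordinates

$$
r_i:=x_2^i-x_1^i,\qquad t_i:=x_2^i,\qquad\xi_i:=x_3^i .
$$

We write $r=(r_1,\dots,r_N)$ and $\xi=(\xi_1,\dots,\xi_N)$, and $\mathbf 1$ denotes an all-ones vector. For $h\in\{0,1\}$ and $0<\varepsilon\le1/5$, problem $\mathrm Q_h$ is

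$$
\begin{array}{lll}
\text{maximize}&\varepsilon(r_\star-\sigma)\\
\text{subject to}&t_i=1\quad(1\le i\le N),&\text{(Q1)}\\
&\xi-Cr-Dg=0,&\text{(Q2)}\\
&Br-g\le0,&\text{(Q3)}\\
&t_0-M\mathbf 1^\top r+\mathbf 1^\top g=1,&\text{(Q4)}\\
&\xi_0-r_0=0,&\text{(Q5)}\\
&r_\star-\sigma-r_0\le h,&\text{(Q6)}\\
&\xi_\star-\mathbf 1^\top g=0,&\text{(Q7)}\\
&\pm r_i-M\sigma\le0\quad(0\le i\le N),\qquad\mathbf 1^\top g-M\sigma\le0,&\text{(Q8)}\\
&t_\star=1\quad\text{(present only if }h=0).&\text{(Q9)}
\end{array}
$$

It is put in the form (1) by giving each inequality its own slack variable. The slacks of (Q3) and (Q6) are called $w$ and $w'$.

**Lemma 7.** *Problem $\mathrm Q_h$ satisfies Slater's condition, and its matrix has full row rank. Its primal and dual optimal values are $0$ and are attained. Its optimal set is a point if $h=0$ and a ray if $h=1$.*

*Proof.* We have $-c\in\mathcal K$, so $y=0$ is dual feasible and the objective is at most $0$. A feasible point has value $0$ exactly when $r_\star=\sigma=0$. Under these two equations, the linear constraints and $g\ge0$ are equivalent to

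$$
g=0,\qquad x^i=(1,1,0)\ \ (0\le i\le N),\qquad x^\star=(t_\star,t_\star,0),\tag{8}
$$

with $t_\star=1$ if $h=0$. Such a point is feasible exactly when $t_\star\ge0$.

Each constraint contains a variable that occurs in no other, namely a slack, a $t_i$ or a $\xi_i$. This gives the rank.

For a Slater point, take $r_i=-\tau$ $(0\le i\le N)$, $g=\tau NM\mathbf 1$, $r_\star=-1$ and $t_\star=\sigma=1$, and determine the remaining variables from the equations. Then $t_i=1+O(\tau)$ and $\xi_i=O(\tau)$ in every block. All inequalities and cone constraints are strict for small $\tau>0$. ∎

For $\alpha\in(-\pi,\pi]$, the *cut $\alpha$* means $v=-(\cos\alpha,\sin\alpha)$, that is,

$$
f_\alpha(x^i):=t_i(1-\cos\alpha)-\xi_i\sin\alpha-r_i\ge0 .
$$

If $t_i>0$, step 4 adds the cut $\arctan(\xi_i/t_i)$. All cuts below have this form.

The idea of the construction is as follows. A cut at a small angle $\alpha_i$ lets $r_i$ rise to about $\alpha_i^2/2$. If the latest cuts are close to $\ell_i(z)$, the next iterate has $r\approx\psi(z)$. Constraints (Q2) and (Q3) then compute the next code and store it in the next cuts.

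The difficulty is that ALPN iterates violate the linear constraints by $\mu^{(k)}y^{(k)}$. This residual reflects the error of the previous iteration and could erase the much smaller new code. The block $x^0$ prevents this. Its errors are far smaller than the code, and the objective acts on $r$ and $g$ only through $t_0$. Finally, the block $x^\star$ receives the cut $0$ precisely when no transition fires.

### 4.2 Analysis of the iterations

We say that iteration $k$ *represents* $(s,\nu)$ at scale $u$ if there are a code $z$ of $(s,\nu)$ at scale $u$ and angles $\alpha_0,\dots,\alpha_N$ with the following properties.

- **(R1)** $|\alpha_i-\ell_i(z)|\le u^{4/3}$ for $1\le i\le N$, and $0<\alpha_0\le u^3/20$.
- **(R2)** For $0\le i\le N$, the set $E_i^{(k)}$ contains the cut $\alpha_i$, and its other cuts $\beta$ satisfy $|\beta|\ge2\alpha_i$.
- **(R3)** The set $E_\star^{(k)}$ contains two opposite cuts and does not contain the cut $0$. If $h=0$, all its cuts satisfy $|\beta|\ge u/4$.
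- **(R4)** $\varepsilon(\gamma^{(k)}-\varepsilon h)\le\alpha_0/4$.

The two opposite cuts imply $x_1^\star\ge0$.

**Proposition 1.** *There is $u_0>0$, independent of $h$ and $\varepsilon$, with the following property. Suppose that iteration $k$ of a run on $\mathrm Q_h$ represents $(s,\nu)$ at a scale $u\le u_0$. Then $x^{(k)}$ has $r_\star>h$, so the run does not stop at $k$. If $s$ is the halting state, the cut $0$ is added to $E_\star^{(k)}$. Otherwise iteration $k+1$ represents the next configuration at a scale $u'\le u/2$.*

*Proof.* We construct a solution of (2) and apply Lemma 2. Let $P$ be the diagonal matrix that projects onto the coordinate of the firing transition, with $P=0$ in the halting state. Write $E=E^{(k)}$ and $\mu=\mu^{(k)}$.

*Step 1: the dual point.* Put

$$
\lambda_0:=\frac{\varepsilon}{1+\sin\alpha_0},\qquad\omega_0:=-\lambda_0\sin\alpha_0,\qquad\delta:=\lambda_0(1-\cos\alpha_0)\in(0,\varepsilon\alpha_0^2/2].
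$$

Determine $\lambda,\omega\in\mathbb R^N$ and $\phi$ from

$$
\omega_i=-\lambda_i\sin\alpha_i,\qquad\phi=P(\delta\mathbf 1-D^\top\omega),\qquad\lambda=\delta M\mathbf 1+C^\top\omega-B^\top\phi .
$$

Eliminating $\omega$ and $\phi$ leaves a linear system for $\lambda$ with matrix $\mathrm{Id}+O(u)$. Its solution is

$$
\lambda=\delta\,(M\mathbf 1-B^\top P\mathbf 1+O(u)),
$$

which is positive by the choice of $M$. In particular, $\omega=O(\delta u)$.

Let $y$ consist of the following multipliers: $\lambda_i(1-\cos\alpha_i)$ for (Q1), $\omega$ for (Q2), $\phi$ for (Q3), $\delta$ for (Q4), $\omega_0$ for (Q5), $\varepsilon$ for (Q6), and zero for the rest. Collecting terms gives, for all $x$,

$$
\eta(y)^\top x=\sum_{i=0}^N\lambda_if_{\alpha_i}(x^i)+(\delta\mathbf 1-D^\top\omega)^\top\bigl((\mathrm{Id}-P)g+Pw\bigr)+\varepsilon w'.\tag{9}
$$

The vector $\delta\mathbf 1-D^\top\omega$ is positive. Hence $\eta(y)\in\mathcal K_E^*$, and a point $x\in\mathcal K_E$ is orthogonal to $\eta(y)$ exactly when

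$$
f_{\alpha_i}(x^i)=0\ \ (0\le i\le N),\qquad(\mathrm{Id}-P)g=0,\qquad Pw=0,\qquad w'=0.\tag{10}
$$

Furthermore,

$$
\varepsilon h\le\theta(E)\le b^\top y=\varepsilon h+\delta(1+O(u^2))\le\varepsilon(h+\alpha_0^2).\tag{11}
$$

For $h=0$, the first inequality holds because $\theta^*=0$. For $h=1$, modify (8) by taking $r_\star=1$ and $t_\star$ large. This satisfies every cut in $E_\star$, because none has angle $0$. So far we have used only (R1)–(R3).

By (3), (11) and (R4),

$$
0\le\mu\varepsilon\le\varepsilon(\gamma^{(k)}-\theta(E))\le\alpha_0/4.
$$

Since $y=O(\varepsilon)$, it follows that $\mu y=O(u^3)$.

*Step 2: the primal equations.* We solve $Ax=b+\mu y$ together with (10). The rows (Q1)–(Q3) give

$$
t_i=1+O(u^3),\qquad g=PBr-\mu\phi,\qquad\xi=Cr+Dg+\mu\omega .
$$

Substitute these into $r_i=t_i(1-\cos\alpha_i)-\xi_i\sin\alpha_i$. The result is a linear system for $r$ with matrix $\mathrm{Id}+O(u)$. Its unique solution satisfies

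$$
r_i=\tfrac12\alpha_i^2+O(u^3),\qquad r=\psi(z)+O(u^{7/3}),\qquad g,\ \xi=O(u^2).\tag{12}
$$

Row (Q4) gives $t_0=1+O(u^2)$. Row (Q5) gives $\xi_0=r_0-\kappa$, where $\kappa:=\mu\lambda_0\sin\alpha_0\in[0,\alpha_0^2/4]$. The equation $f_{\alpha_0}(x^0)=0$ becomes

$$
(1+\sin\alpha_0)\,r_0=t_0(1-\cos\alpha_0)+\kappa\sin\alpha_0.
$$

Thus

$$
r_0=\tfrac12\alpha_0^2(1+O(u)),\qquad\alpha_0^2/5\le\arctan(\xi_0/t_0)\le\alpha_0^2.\tag{13}
$$

So $x^0,\dots,x^N$ and $g$ are uniquely determined. Rows (Q6), (Q7) and (Q9) give exactly

$$
r_\star=h+\sigma+r_0+\mu\varepsilon,\qquad\xi_\star=\mathbf 1^\top g,\qquad t_\star=1\ \text{ if }h=0.\tag{14}
$$

*Step 3: membership in $\mathcal K_E$.* By (12), $(Br)_e=G_e(z)+O(u^{7/3})$. By Lemma 6(a), the firing transition has $0<g_e\le13u^2$, and every other transition has $w_e=-(Br)_e>0$. Also $0<r_i\le41u^2$ for $0\le i\le N$. Choose $\sigma:=u^2/100$. Then $M\sigma\ge50u^2$, so the slacks of (Q8) are nonnegative.

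It remains to check the cuts. On $[-\pi,\pi]$ we have $1-\cos\beta\ge2\beta^2/\pi^2$, and $2/\pi^2>1/5$. Hence

$$
f_\beta(x^i)\ge\beta^2/5-r_i\qquad\text{whenever } t_i=1+O(u)\text{ and }\xi_i=O(u|\beta|).\tag{15}
$$

For $0\le i\le N$ and $|\beta|\ge2\alpha_i$, estimates (12) and (13) show that (15) applies. It gives $f_\beta(x^i)\ge0.8\alpha_i^2-r_i>0$.

If $h=0$, then $r_\star=u^2/100+O(u^3)$, and (R3) and (15) give $f_\beta(x^\star)\ge u^2/80-r_\star>0$. If $h=1$, we choose $t_\star$ so large that all cuts in $E_\star$ hold. We have now constructed a solution $(x,y)$ of (2).

*Step 4: the actual iterate.* By Lemma 2, $x^{(k)}$ satisfies $Ax=b+\mu y$ and (10). Everything in Step 2 therefore holds for $x^{(k)}$, whichever minimizer was chosen. By (14), $r_\star>h\ge0$, so $x^\star\notin\mathcal K^3$. Also $t_\star=x_1^\star+r_\star>0$. The new cut of this block is

$$
\arctan(\mathbf 1^\top g/t_\star).
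$$

In the halting state $g=0$, and this is the cut $0$.

Suppose that $s$ is not halting, and put $z':=F(r,g)$. By (12) and Lemma 6(b), $z'$ is a code of the next configuration at a scale $u'\in[0.4u^2,5u^2]$. Let $\alpha_i':=\arctan(\xi_i/t_i)$ be the new cuts. For $1\le i\le N$,

$$
\alpha_i'=\ell_i(z')+O(u^3),
$$

and the error is at most $(u')^{4/3}$. By (13),

$$
0<\alpha_0'\le\alpha_0^2\le u^6/400\le(u')^3/20.
$$

This proves (R1). Property (R2) follows from $0<\alpha_i'\le\alpha_i/2$, and (R3) follows from $\mathbf 1^\top g\ge u'/2$. Finally, (4), Lemma 2, (11) and (13) yield

$$
\varepsilon(\gamma^{(k+1)}-\varepsilon h)\le\varepsilon^2\alpha_0^2\le\alpha_0^2/25\le\alpha_0'/4,
$$

which is (R4). ∎

**Lemma 8.** *If $E_\star^{(k)}$ contains the cut $0$ and two opposite cuts, the run stops at iteration $k$ with an optimum.*

*Proof.* The cut $0$ says $r_\star\le0$, so $c^\top x^{(k)}\le0=\theta^*$. By (3), $c^\top x^{(k)}=0$ and $\mu^{(k)}y^{(k)}=0$. Thus $Ax^{(k)}=b$ and $r_\star=\sigma=0$. The iterate has the form (8) with $t_\star=x_1^\star\ge0$, and is therefore optimal. ∎

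The *standard initial cuts*, used in the experiments of [15], are $E_i^{(0)}=\{(\pm1,0),(0,\pm1)\}$ for each three-dimensional block.

**Theorem 3.** *Fix $h\in\{0,1\}$. From initial counter values $\nu$ and an integer $\Gamma\ge2$, one can compute a rational SOCP with the following properties.*

1. *Its cone is a product of copies of $\mathcal K^3$ and $\mathcal K^1$. Neither the cone nor $m$ depends on $\nu$ or $\Gamma$.*
2. *Slater's condition holds and $A$ has full row rank. The primal and dual optimal values are $0$ and are attained. The optimal set is a point if $h=0$ and a ray if $h=1$.*
3. *The standard initial cuts satisfy $\theta(E^{(0)})\le2$. Consider any run started from them with $\theta(E^{(0)})\le\gamma^{(0)}\le\Gamma$. If the machine halts on $\nu$ after $T$ steps, then $\gamma^{(k)}\ge h$ for $k\le T$, and the run stops at iteration $T+1$ with an optimum. Otherwise it never stops, and $\gamma^{(k)}\to h$.*

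*Consequently, finite termination is undecidable for rational SOCPs of fixed size with a Slater point and a unique optimum. If the optimal set may be a ray, convergence to the optimal value is undecidable.*

*Proof.* We may take $u_0$ rational and as small as needed. Choose a rational $u\in(0,u_0]$ with $2^{\nu_j}\le u^{-1/6}$ for $j=1,2$. Let $z$ be the code with $z_j=2^{-\nu_j}u$ and with $q_s=u$ for the initial state. Put

$$
\alpha_i:=2\arctan\frac{\ell_i(z)}2\ \ (1\le i\le N),\qquad\alpha_0:=2\arctan\frac{u^3}{40},\qquad\alpha_\star:=2\arctan\frac u2 .
$$

These angles have rational sines and cosines. Give each block the four initial cuts $\alpha_i+j\pi/2$, $j=0,1,2,3$, taken modulo $2\pi$. Then (R1)–(R3) hold.

Choose a rational $\varepsilon\in(0,1/5]$ with $\varepsilon^2\Gamma\le u^3/160$. By (11), $\theta(E^{(0)})\le2\varepsilon$. Since $\alpha_0\ge u^3/40$, property (R4) holds whenever $\gamma^{(0)}\le\varepsilon\Gamma$.

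By Proposition 1 and induction, iteration $k$ of every such run on $\mathrm Q_h$ represents the configuration after $k$ steps, up to and including the halting one. At these iterations $\gamma^{(k)}\ge\varepsilon h$ by (11). If the machine halts after $T$ steps, Proposition 1 and Lemma 8 show that the run stops at iteration $T+1$. Otherwise it never stops. The scales then tend to zero, and (R1) and (R4) give $\gamma^{(k)}\to\varepsilon h$.

Finally, rotate the last two coordinates of each block so that its four initial cuts become the standard ones. These rotations are rational and commute with Algorithm 1. Then divide $b$ and $\gamma^{(0)}$ by $\varepsilon$, which divides all $x^{(k)}$ and $\gamma^{(k)}$ by $\varepsilon$. Both operations preserve the properties in Lemma 7. The undecidability statements follow from Minsky's theorem. ∎

**Remark 3.** The instances with $h=0$ satisfy both assumptions of [15]. Every run on them converges, and only exact termination is undecidable.

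For $h=1$, the conclusion does not depend on an exact stopping test, because every iterate before termination has $\|\bar x^\star\|-x_1^\star\ge1$. Moreover, consider only those instances on which the method does converge to $\theta^*$. No computable function of the input length bounds the number of iterations needed to reach $\gamma^{(k)}-\theta^*<1$, since such a function would also bound $T$.

## 5 Conclusions

We have determined the possible limits of the ALPN method and of Kelley's method on feasible SOCPs, without compactness or a constraint qualification. Each limit is the dual value of a problem with some cones deleted. Away from finitely many critical cuts, it is the optimal value of the core problem. Convergence that survives small errors in the cuts thus has a decidable characterization. For the exact method, both finite termination and convergence to the optimal value are undecidable.

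Our analysis of the limits uses the fact that the nonzero proper faces of a second-order cone are rays, so it does not cover semidefinite programs. We also do not know how few cones suffice for undecidability.
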